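\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\HLL}{\texttt{HyperLogLog}}

\title{\textsc{HyperLogLog} by counting points in an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\HLL{} estimates the number $N$ of distinct elements of a data stream from $m$
small registers. For an ideal hash function, Gerin (2026) proved explicit
non-asymptotic bounds on the probability that the estimator, before bias
correction, falls below $\mu N$ for $\mu\leq 1$ or exceeds $\lambda N$ for
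$\lambda\geq 2$. Each tail required its own argument to handle the dependence
between registers.

In this note we give a shorter proof of both bounds, with the same ranges and
constants. Laid end to end, the minima of the registers are distributed as the
steps of a walk along the hashed values. Both tails then come from counting the
hashed values in one fixed interval, and this count is binomial.
\end{abstract}

\section{Introduction: context and main result}

\subsection{A reminder on \HLL}

The \HLL{} algorithm of Flajolet, Fusy, Gandouet and Meunier \cite{FFGM} reads
a multiset $\mathcal{M}$ once and approximates its number $N$ of distinct
elements. It uses a hash function $h$ with values in $(0,1)$ and $m$ registers.
For $w\in(0,1)$, let $\rho(w)$ be the position of the first $1$ in the binary
expansion of $w$, so that
\begin{equation}\label{eq:rho}
w/2\leq 2^{-\rho(w)}\leq w .
\end{equation}
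With the initialization of \cite{Gerin}, the algorithm is the following.
\begin{enumerate}
\item Set $R[1]=\dots=R[m]=1$.
\item For each $v\in\mathcal{M}$, write $m\,h(v)=(j-1)+w$ with $j$ an integer
and $0\leq w<1$, and replace $R[j]$ by $\max\{R[j],\rho(w)\}$.
\item Compute $Z_N=\big(\sum_{j=1}^m 2^{-R[j]}\big)^{-1}$ and return
$\alpha_m m^2Z_N$.
\end{enumerate}
In the usual case $m=2^b$, the index $j$ is read from the first $b$ bits of
$h(v)$ and $w$ from the remaining ones. The constant $\alpha_m$ corrects the
bias and plays no role here. We work in the same model as \cite{FFGM,Gerin}.

\begin{hypothesis}[\textsc{RandomOracle} model]
The hashed values of the $N$ distinct elements of $\mathcal{M}$ are independent
and uniform in $(0,1)$.
\end{hypothesis}

\subsection{Main result and comments}

The asymptotics of the mean and variance of $Z_N$ were found in \cite{FFGM}.
Our subject is the deviation inequalities of Gerin \cite[Th.4]{Gerin}. They
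involve the functions
\[
\JJ(x)=\frac1x-1+\log x,
\qquad
\delta(m,N,c)=c\,\frac{m^2}{N}
 +m\Big(\frac1c-1\Big)\exp\Big(-\frac Nm\Big(\frac1c-1\Big)-1\Big).
\]

\begin{theorem}[Gerin]\label{th:main}
In the \textsc{RandomOracle} model, the following holds for all integers
$m,N\geq1$.
\begin{itemize}
\item \textbf{Left tail.} If $0<\mu\leq1$, then
\begin{equation}\label{eq:left}
\PP\big(m^2Z_N\leq\mu N\big)\leq\exp\big(-m\JJ(\mu)\big).
\end{equation}
\item \textbf{Right tail.} If $\lambda\geq2$, then
\begin{equation}\label{eq:right}
\PP\big(m^2Z_N\geq\lambda N\big)
\leq\exp\big(-m\JJ(\lambda/2)+\delta(m,N,2/\lambda)\big).
\end{equation}
\end{itemize}
Moreover $\delta(m,N,c)\leq(c+e^{-2})\,m^2/N$ for $0<c\leq1$.
\end{theorem}

What is new here is the proof. The one in \cite{Gerin} conditions on the
multinomial loads of the registers and then follows two separate routes. For
\eqref{eq:left}, it compares the minima of the registers with independent
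exponential variables in the upper orthant order, and passes to Laplace
transforms by a theorem on stochastic orders \cite[Th.6.G.1]{SS}. For
\eqref{eq:right}, it constructs a majorant of the conditional Laplace transform
of a minimum, checks that this majorant is log-concave in the load, and applies
Jensen's inequality.

We replace both routes by one identity in distribution (Lemma~\ref{lem:walk}).
After it, the only probabilistic tool is Markov's inequality for a binomial
count. There is no decoupling inequality to prove and no integral to evaluate.
No outside result is used.

\begin{remark}\label{rem:better}
Under the same assumptions, the proof also gives, for $\lambda\geq2$,
\begin{equation}\label{eq:better}
\PP\big(m^2Z_N\geq\lambda N\big)
\leq\exp\big(-m\JJ(\lambda/2)\big)
\Big(1+\frac\lambda2\,e^{-\lambda N/(2m)}\Big)^m .
\end{equation}
For fixed $m$ and $\lambda$, this correction vanishes exponentially fast in
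$N$, whereas $\delta$ is of order $1/N$. For instance, if $m=2^{14}$, $N=10^6$
and $\lambda=2.2$, then the right-hand side of \eqref{eq:right} exceeds $1$ and
that of \eqref{eq:better} is below $10^{-31}$.
\end{remark}

\subsection{Some related work}

From \cite{Gerin} we keep the reduction \eqref{eq:sandwich} to the sum of the
minima, and the values of the free parameter in the Chernoff method that lead
to \eqref{eq:left} and \eqref{eq:right}.

The closest precursor of Lemma~\ref{lem:walk} is in the study by Chassaing and
Gerin \cite{CG} of Giroire's algorithm \texttt{MinCount} \cite{Giroire}. They
give the joint density of the minima on the event that no register is empty
\cite[Sec.2.3]{CG}, which is the case $r=m$ of \eqref{eq:density} below. They
also point out that, in the limit $N\to\infty$, splitting the hashed values into
registers is statistically equivalent to keeping the smallest values of the
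whole sample \cite[Sec.3.1]{CG}. Our lemma is an exact form of this observation,
valid for every $N$ and allowing empty registers. Lumbroso \cite{Lumbroso}
described the limit law of the corresponding estimator in terms of the Gamma
distribution. For Poisson processes, a similar principle underlies the
Gamma-type results on stopping sets \cite{Zuyev}.

Controlling the $m$-th smallest hashed value by counting the values below a
threshold is the standard analysis of the minimum-values sketch, which goes back
to Bar-Yossef \emph{et al.}\ \cite{BJKST}. The lemma makes this argument
available for \HLL. Another possible approach would be to decouple the registers
by negative association \cite{DR} and then estimate the Laplace transform of a
single register. We need neither step.

\section{Preliminaries and heuristic}

Put $n=N/m$. Let $X_1,\dots,X_N$ be the hashed values multiplied by $m$. We call
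them \emph{points}; they are independent and uniform in $(0,m)$. We discard the
null event on which some point, or the difference of two points, is an integer.
For $x\geq 0$ let
\[
d(x)=\min\big(\{1\}\cup\{X_i-x\,:\,X_i>x\}\big)
\]
be the distance from $x$ to the next point, truncated at $1$. Set
\[
Y_j=d(j-1),\qquad S=Y_1+\dots+Y_m .
\]
If register $j$ receives no point, then $Y_j=1$ and $R[j]=1$. Otherwise $Y_j$ is
the smallest $w$ that it receives, and $R[j]=\rho(Y_j)$. By \eqref{eq:rho} we
have $Y_j/2\leq 2^{-R[j]}\leq Y_j$ in both cases, so
\begin{equation}\label{eq:sandwich}
1/S\leq Z_N\leq 2/S .
\end{equation}

Thus the $Y_j$'s come from $m$ searches for a point, started at $0,1,\dots,m-1$.
Let us instead start each search where the previous one ended:
\[
D_j=d(D_1+\dots+D_{j-1}),\qquad T=D_1+\dots+D_m .
\]
This is a \emph{walk} from $0$ to $T\leq m$ in $m$ steps. It never jumps over a
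point, and its $j$-th step lands on a point if and only if $D_j<1$.

\begin{lemma}\label{lem:walk}
The vectors $Y=(Y_1,\dots,Y_m)$ and $D=(D_1,\dots,D_m)$ have the same law, and
this law is invariant under permutations of the coordinates. In particular $S$
and $T$ have the same law.
\end{lemma}

\begin{proof}
Fix a set $I\subseteq\{1,\dots,m\}$ of size $r$. We compute both laws on the set
$F_I$ of vectors $y$ with $0<y_j<1$ for $j\in I$ and $y_j=1$ for $j\notin I$.
These sets partition $(0,1]^m$. If $r>N$ then neither vector can lie in $F_I$,
so assume $r\leq N$.

For $y\in F_I$, let $a_j$ be the start of the $j$-th search: $a_j=j-1$ in the
case of $Y$, and $a_j=y_1+\dots+y_{j-1}$ in the case of $D$. In both cases the
$m$ intervals $(a_j,a_j+y_j]$ are disjoint subsets of $(0,m]$, and the vector
equals $y$ if and only if
\begin{itemize}
\item there is a point at $a_j+y_j$ for each $j\in I$, and
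\item the other $N-r$ points avoid the $m$ intervals.
\end{itemize}
There are $N!/(N-r)!$ ways to choose the labels of the first $r$ points. The map
$(y_j)_{j\in I}\mapsto(a_j+y_j)_{j\in I}$ giving their positions is affine and
triangular with unit diagonal, so it preserves Lebesgue measure. Hence on $F_I$
both vectors have density
\begin{equation}\label{eq:density}
\frac{N!}{(N-r)!}\,\frac1{m^r}\Big(1-\frac{y_1+\dots+y_m}{m}\Big)^{N-r}
\end{equation}
with respect to $\prod_{j\in I}\mathrm{d}y_j$. This depends only on $r$ and on
$\sum_j y_j$, which gives the invariance.
\end{proof}

The lemma explains why the algorithm works. When $N$ is large, steps of length
$1$ are unlikely, so $T$ is usually just the $m$-th point from the left. There
are about $n$ points per unit length, so $T\approx m/n=m^2/N$. By
\eqref{eq:sandwich}, $m^2Z_N$ should then lie roughly between $N$ and $2N$. The
next section turns this count into a proof.

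\section{Proof of Theorem~\ref{th:main}: deviation inequalities for the walk}

We deduce the theorem from the following two bounds, in which $z$ is a free
parameter.

\begin{proposition}\label{prop:walk}
For all integers $m,N\geq1$ and all $s>0$, with $n=N/m$,
\begin{align}
\PP(T\geq s)&\leq e^{ns(z-1)}\,z^{-m}
 &&\text{if }0<z\leq1,\label{eq:long}\\
\PP(T\leq s)&\leq e^{ns(z-1)}\,\big(z^{-1}+e^{-nz}\big)^m
 &&\text{if }z\geq1.\label{eq:short}
\end{align}
\end{proposition}

\begin{proof}[Proof that Proposition~\ref{prop:walk} implies
Theorem~\ref{th:main}]
By \eqref{eq:sandwich}, Lemma~\ref{lem:walk} and \eqref{eq:long} with $z=\mu$,
\[
\PP\big(m^2Z_N\leq\mu N\big)\leq\PP\Big(T\geq\frac{m}{\mu n}\Big)
\leq e^{m(1-1/\mu)}\mu^{-m}=e^{-m\JJ(\mu)} .
\]
For the right tail put $c=2/\lambda\leq1$. In the same way, \eqref{eq:short}
gives for every $z\geq1$
\begin{equation}\label{eq:anyz}
\PP\big(m^2Z_N\geq\lambda N\big)\leq\PP\Big(T\leq\frac{cm}{n}\Big)
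\leq e^{cm(z-1)}\big(z^{-1}+e^{-nz}\big)^m .
\end{equation}
Since $c^me^{m(1-c)}=e^{-m\JJ(1/c)}$, the choice $z=1/c$ yields
\eqref{eq:better}. To get \eqref{eq:right}, take $z=1/c+1/n$ and write
$u=nz=n/c+1$. Then $z^{-1}=c-c/u\leq c-ce^{-u}$, so
\[
z^{-1}+e^{-u}\leq c\big(1+(1/c-1)e^{-u}\big)
\leq c\exp\big((1/c-1)e^{-u}\big).
\]
The right-hand side of \eqref{eq:anyz} is therefore at most
\[
\exp\Big(-m\JJ(1/c)+\frac{cm}{n}+m(1/c-1)e^{-u}\Big),
\]
and \eqref{eq:right} follows because $u\geq n(1/c-1)+1$. Finally, with
$x=n(1/c-1)$ we have $\delta(m,N,c)=(c+xe^{-x-1})\,m^2/N$, and
$xe^{-x-1}\leq e^{-2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:walk}: long walks}

In both inequalities we may assume $s\leq m$. Indeed $T\leq m$, so for $s>m$ the
event in \eqref{eq:long} is empty, and \eqref{eq:short} follows from the case
$s=m$.

Let $B$ be the number of points in $(0,s]$. As the points are independent, for
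$z>0$ and $0\leq k\leq s$ we have
\begin{equation}\label{eq:binomial}
\EE\big[z^B\,\mathbf{1}_{\{\text{no point in }(0,k]\}}\big]
=\Big(z\,\frac{s-k}{m}+1-\frac sm\Big)^N\leq e^{ns(z-1)}\,e^{-nzk}.
\end{equation}

\begin{proof}[Proof of \eqref{eq:long}]
If $T\geq s$, the walk has landed on every point of $(0,s]$, so $B\leq m$. For
$z\leq1$ this gives $\PP(T\geq s)\leq z^{-m}\,\EE[z^B]$. Now apply
\eqref{eq:binomial} with $k=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:walk}: short walks}
\label{sec:short}

\begin{proof}[Proof of \eqref{eq:short}]
If $T\leq s$, the number $k$ of steps of length $1$ is at most $s$. By the
permutation invariance in Lemma~\ref{lem:walk}, we can put these steps first:
\[
\PP(T\leq s)=\sum_{0\leq k\leq s}\binom mk\,
\PP\big(T\leq s;\ D_j=1\text{ for }j\leq k;\ D_j<1\text{ for }j>k\big).
\]
On the $k$-th event, the first $k$ steps show that $(0,k]$ contains no point,
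and the other steps land on $m-k$ distinct points of $(0,s]$, so $B\geq m-k$.
For $z\geq1$, Markov's inequality and \eqref{eq:binomial} give
\[
\PP(T\leq s)\leq e^{ns(z-1)}\sum_{k=0}^m\binom mk z^{-(m-k)}e^{-nzk}
=e^{ns(z-1)}\big(z^{-1}+e^{-nz}\big)^m.\qedhere
\]
\end{proof}

\section{Final comments}

\subsection{A shortcut for the classroom}

If one only wants \eqref{eq:right} with $(c+e^{-2})m^2/N$ in place of $\delta$,
the sum of Section~\ref{sec:short} can be skipped. On $\{T\leq s\}$ at most $s$
steps fail to land on a point, so $B\geq m-s$. Taking $c=2/\lambda\leq 1$ and
$s=cm^2/N$, we get
\[
\PP\big(m^2Z_N\geq\lambda N\big)\leq c^{m-s}\,\EE[c^{-B}]
\leq c^{m-s}e^{m(1-c)}
=\exp\Big(-m\JJ(1/c)+c\log(1/c)\,\frac{m^2}{N}\Big).
\]
The inequality $\log x\leq x-1$ at $x=e^{-2}/c$ gives
$c\log(1/c)\leq c+e^{-2}$.

\subsection{The restriction $\lambda\geq2$, and \texttt{MinCount}}

As in \cite{Gerin}, the restriction $\lambda\geq2$ comes from the factor $2$ in
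\eqref{eq:sandwich}, and we have not removed it. This loss does not occur for
the version of \texttt{MinCount} that stores $Y_1,\dots,Y_m$ and returns
$m^2/S$. The proof above shows that this estimator satisfies \eqref{eq:left}, and
that it satisfies \eqref{eq:right} and \eqref{eq:better} for all $\lambda\geq1$,
with $\lambda$ replaced by $2\lambda$ on the right-hand sides. This recovers
\cite[Prop.11]{Gerin}.

\end{document}
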